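# Global Convergence and Separate Minimax Rates for High Dimensional Multivariate Regression and Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint estimation of a sparse regression coefficient matrix and a sparse noise precision matrix. Existing guarantees for gradient descent with hard thresholding are local, need more observations than nonzero parameters, and control only the larger of the two errors. We give a thresholded gradient method that converges linearly from a trivial starting point and needs only about as many observations as a single response requires. It attains the minimax rate for the coefficient matrix and for the joint loss. We then determine the minimax rate for the precision matrix alone, when each response has fewer active predictors than roughly the square root of their total number. This rate is the rate for known coefficients plus a second order term, and it is attained by an estimator that takes exponential time. A lower bound for low-degree polynomials suggests that efficient algorithms cannot always attain it.

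## 1 Introduction

Multivariate regression describes how several responses depend on a common set of predictors, and how they depend on each other once the predictors are accounted for. With $n$ observations, $d$ predictors and $m$ responses, the model is

$$Y=XW^*+E. \tag{1.1}$$

Here $X\in\mathbb R^{n\times d}$ is the design and $W^*\in\mathbb R^{d\times m}$ is the coefficient matrix. The rows of $E$ are independent $N(0,\Sigma^*)$ vectors, independent of $X$. The goal is to estimate $W^*$ and the precision matrix $\Omega^*=\Sigma^{*-1}$. Up to constants, the negative log-likelihood is the nonconvex function

$$f_n(W,\Omega)=-\log\det\Omega+\langle S(W),\Omega\rangle,\qquad S(W)=\tfrac1n(Y-XW)^\top(Y-XW).$$

Suppose that $W^*$ has at most $s_1$ nonzero entries, at most $k$ of them in any column, and that $\Omega^*$ has at most $s_2$ nonzero off-diagonal entries. The choice $k=\min\{s_1,d\}$ leaves the columns unrestricted. Write $h(s,N)=s\log(eN/s)$.

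Chen and Gu (2016) analyzed gradient descent with hard thresholding on $f_n$, using fresh samples at each step. The strongest form of their theorem that we know is due to Lv, Cui and Liu (2021), and needs no resampling. It gives linear convergence to the accuracy

$$\max\{\|\widehat W-W^*\|_F^2,\|\widehat\Omega-\Omega^*\|_F^2\}\lesssim\frac{h(s_1,dm)+h(m+s_2,m^2)}{n}. \tag{1.2}$$

It requires the right side to be small, so that $n\gtrsim m+s_1+s_2$, and it requires a starting point within constant Frobenius distance of the truth. The initialization supplied there needs $n\gtrsim m^2$.

We improve this theorem in three ways.

1. **Global convergence from fewer observations.** A modified iteration converges linearly from $(0,\mathrm{Id})$ once $n\gtrsim k\log(ed/k)+\log m$. The number of responses may be exponential in $n$, and the degrees of the graph of $\Omega^*$ are unrestricted.

2. **Separate error bounds.** The squared error for $W^*$ is $O(h(s_1,dm)/n)$, whatever $s_2$ is. When this quantity is below one, only its square enters the bound for $\Omega^*$. The coefficient error and the joint error are both minimax optimal.

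3. **The minimax rate for the precision matrix.** If $d\ge k^{2+\gamma}$ for a fixed $\gamma>0$ and $\log m\le\sqrt n$, the minimax squared error for $\Omega^*$ has order
$$\min\Big\{m,\frac{m+h(s_2,m^2)}n\Big\}+\frac{s_1k\log^2(ed)}{n^2}. \tag{1.3}$$
The last term is the cost of not knowing $W^*$, and it does not grow with $s_2$.

Section 2 reviews earlier work and Section 3 describes the algorithms. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The technical lemmas are proved in the appendix.

**Notation.** For a matrix $M$, $M_j$ is its $j$-th column and $M_{IJ}$ is a submatrix. The spectral, Frobenius and nuclear norms are $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$, and $\|M\|_{1,\rm off}=\sum_{i\ne j}|M_{ij}|$. For a vector $z$, $z_J$ is $z$ with the entries outside $J$ set to zero. We put $\widehat\Sigma_X=X^\top X/n$ and $Z(W)=X^\top(Y-XW)/n$.

Set $h(0,N)=0$, and $h(s,N)=N$ for $s>N$. Then $h$ is nondecreasing in both arguments, and concave and subadditive in $s$. For $s\le N$ we have $s\le h(s,N)$ and $\binom Ns\le e^{h(s,N)}$. Jensen's inequality gives

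$$\sum_{j=1}^m h(\ell_j,N)\le h\Big(\sum_{j=1}^m\ell_j,\ mN\Big). \tag{1.4}$$

Unless stated otherwise, positive constants $C,c$ depend only on the eigenvalue bounds $\nu,\tau$ of Section 4.

## 2 Related Work

One group of methods works with the joint likelihood. Penalized estimators were proposed by Rothman et al. (2010) and Lee and Liu (2012). Algorithmic guarantees were given by Chen and Gu (2016), Chen et al. (2018) and Lv et al. (2021). Zhao and Feng (2026) prove global convergence for a convex reparameterization, in which sparsity is imposed on $W\Omega$ instead of $W$.

A second group estimates $W^*$ first and then uses the residuals (Cai et al., 2013; M. Chen et al., 2016). These methods allow $m>n$, but their guarantees involve the row sums of $\Omega^*$. M. Chen et al. (2016) also assume that $k$ and the maximum degree are $o(\sqrt n)$. They show that estimating $W^*$ perturbs each entry of the precision estimate by $O(k\log d/n)$. Summing such a bound over the graph gives a cost proportional to $s_2$, which (1.3) shows to be avoidable. Tan et al. (2022) correct the bias of the residual covariance in a different regime, where $d$ and $n$ are comparable.

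Several of our tools are borrowed. Thresholding at an enlarged sparsity level is from Jain et al. (2014), and our size penalty is of the type of Birgé and Massart (2001). Zhang et al. (2023) obtain minimax rates for hard thresholding under simultaneous entry and group sparsity, and our coefficient bound is close in spirit to theirs. The contraction behind the precision update appears in Guillot et al. (2012), and spectral side constraints appear in Loh and Wainwright (2017). Sharp logarithms for an $\ell_1$ penalty were obtained by Bellec et al. (2018).

The single-response prior in our second order lower bound comes from detection and variance estimation in sparse regression (Ingster et al., 2010; Verzelen and Gassiat, 2018). Our low-degree calculation uses the framework described by Kunisky et al. (2019), applied to the sparse canonical correlation model of Gao et al. (2017) and Laha and Mukherjee (2023).

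The main new step is the treatment of the bias $(W-W^*)^\top\widehat\Sigma_X(W-W^*)$ in $S(W)$. The first algorithm controls it through its trace. The second makes it small by constraining the score over blocks of predictors and responses simultaneously.

## 3 The Proposed Algorithms

Let $K=\lceil16\tau^4+1\rceil k$ and $q=\min\{s_1,m\}$. Define the nondecreasing, subadditive penalty

$$\pi(\ell)=h(\ell,d)+\mathbf 1\{\ell\ge1\}\log(em/q).$$

For $z\in\mathbb R^d$, let $\mathrm{HT}(z)=z_J$, where $J$ maximizes $\|z_J\|_2^2-\lambda_1^2\pi(|J|)$ over $|J|\le K$. A maximizer consists of entries of largest magnitude, so it is found by sorting. We apply HT to a matrix column by column.

Let $\mathcal K$ be the set of symmetric $m\times m$ matrices with eigenvalues in $[1/\nu,\nu]$. Put $\eta=\nu^{-2}$ and

$$\mathcal P(M)=\operatorname*{argmin}_{\Omega\in\mathcal K}\ \tfrac12\|\Omega-M\|_F^2+\eta\lambda_2\|\Omega\|_{1,\rm off}.$$

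---
**Algorithm 1** Preconditioned Gradient Descent with Thresholding

Start from $W^{(0)}=0$ and $\Omega^{(0)}=\mathrm{Id}$. For $t=0,\dots,T-1$:

1. **Update $W$:** set $W^{(t+1)}=\mathrm{HT}\big(W^{(t)}+\tau^{-1}Z(W^{(t)})\big)$.
2. **Update $\Omega$:** set $M^{(t)}=\Omega^{(t)}-\eta\big(S(W^{(t)})-(\Omega^{(t)})^{-1}\big)$, and take any $\Omega^{(t+1)}\in\mathcal K$ with $\|\Omega^{(t+1)}-\mathcal P(M^{(t)})\|_F^2\le m/n$.

---

Both updates are gradient steps on $f_n$. The first is preconditioned, since $Z(W)=-\frac12\nabla_Wf_n(W,\Omega)\,\Omega^{-1}$. As a result, errors in $\Omega$ do not pass to $W$.

The second update takes polynomial time. Its dual maximizes $g(U)=\min_{\Omega\in\mathcal K}\{\frac12\|\Omega-M\|_F^2+\langle U,\Omega\rangle\}$ over symmetric $U$ with zero diagonal and $|U_{ij}|\le\eta\lambda_2$. The inner minimizer $\Omega_U$ is obtained by clipping the eigenvalues of $M-U$, and $\nabla g(U)=\Omega_U$ is 1-Lipschitz. Strong convexity gives $\|\Omega_U-\mathcal P(M)\|_F^2\le2(\max g-g(U))$. After $N$ projected gradient steps from $U=0$, the right side is at most $m^2\lambda_2^2/N$ (Beck and Teboulle, 2009, Theorem 3.1). Hence $\lceil mn\lambda_2^2\rceil$ steps suffice.

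Fix a confidence parameter $u\ge1$ and define

$$\epsilon_0=\frac{h(k,d)+\log m+u}n,\qquad \epsilon_1=\frac{h(s_1,dm)+u}n,\qquad \epsilon_2=\frac{m+h(s_2,m^2)+u}n .$$

These are the squared error levels for the worst column of $W^*$, for all of $W^*$, and for $\Omega^*$ when $W^*$ is known.

The second algorithm is a block version of the Dantzig selector of Candès and Tao (2007). For a constant $A_1$, call $Z\in\mathbb R^{d\times m}$ *admissible* if

$$\|Z_{IJ}\|_2^2\le A_1\big(\epsilon_0+h(|J|,m)/n\big)\quad\text{for all }|I|\le2k\text{ and all }J, \tag{3.1}$$

$$\sum_{(i,j)\in\mathcal A}Z_{ij}^2\le A_1\epsilon_1\quad\text{for all }|\mathcal A|\le 2s_1\text{ with at most }2k\text{ positions per column}. \tag{3.2}$$

---
**Algorithm 2** Block Dantzig Estimator

1. Search over supports for a matrix $\widetilde W$ with at most $s_1$ nonzero entries, at most $k$ per column, such that $Z(\widetilde W)$ is admissible. If there is none, set $\widetilde W=0$.
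2. Starting from $\mathrm{Id}$, apply the $\Omega$ update of Algorithm 1 $\lceil\nu^4\log n\rceil$ times, with $S(\widetilde W)$ in place of $S(W^{(t)})$. Call the result $\widetilde\Omega$.

---

Step 1 takes exponential time.

## 4 Main Theory

Throughout, $1\le k\le d$, $k\le s_1\le km$, $1\le s_2\le m^2$ and $\nu,\tau\ge2$. These ranges imply $\epsilon_0\le\epsilon_1\le m\epsilon_0$.

**Assumption 4.1.** $W^*$ has at most $s_1$ nonzero entries and at most $k$ in each column. $\Omega^*$ lies in $\mathcal K$ and has at most $s_2$ nonzero off-diagonal entries.

Let $\Theta$ be the set of such pairs.

**Assumption 4.2.** For every $v$ with at most $3K$ nonzero entries, $\tau^{-1}\|v\|_2^2\le\|Xv\|_2^2/n\le\tau\|v\|_2^2$.

The upper bounds are conditional on $X$. Suppose the rows of $X$ are independent centered Gaussian vectors with a common covariance whose eigenvalues lie in $[2/\tau,\tau/2]$. Then Assumption 4.2 holds with probability at least $1-2e^{-cn}$ once $n\ge Ch(k,d)$, by Lemma B.1 and a union bound over supports.

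**Theorem 4.3.** Suppose that Assumptions 4.1 and 4.2 hold and that

$$n\ge k\log(ed/k)+\log m+u. \tag{4.1}$$

Define

$$\epsilon_3=\min\{\epsilon_1,\ \epsilon_1^2,\ \epsilon_0\epsilon_1+s_2\epsilon_0^2\},\qquad \rho=1-\min\Big\{\frac1{8\tau^2},\frac1{2\nu^4}\Big\}.$$

Run Algorithm 1 with $\lambda_1=12\tau^2\sqrt{\tau\nu/n}$ and $\lambda_2^2=A(\epsilon_2+\epsilon_3)/s_2$, where $A=A(\nu,\tau)$ is a large enough constant. With probability at least $1-6e^{-u}$, for all $t\ge0$,

$$\|W^{(t)}-W^*\|_F\le\rho^t\|W^*\|_F+C\sqrt{\epsilon_1}, \tag{4.2}$$

$$\|\Omega^{(t)}-\Omega^*\|_F\le\underbrace{C\rho^t\big(\sqrt m+\|W^*\|_F\big)}_{\text{optimization error}}+\underbrace{C\sqrt{\epsilon_2+\epsilon_3}}_{\text{statistical error}}. \tag{4.3}$$

On the same event, the statistical errors dominate once $t\ge C\log(nm+\|Y\|_F)$.

Condition (4.1) says that $\epsilon_0\le1$, so $\epsilon_0\epsilon_1\le\epsilon_3$. Algorithm 2 replaces $\epsilon_3$ by this smaller product.

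**Theorem 4.4.** Suppose that Assumptions 4.1 and 4.2 and (4.1) hold. Run Algorithm 2 with $\lambda_2^2=A_2(\epsilon_2+\epsilon_0\epsilon_1)/s_2$, for suitable constants $A_1,A_2$ depending only on $\nu,\tau$. With probability at least $1-6e^{-u}$,

$$\|\widetilde W-W^*\|_F^2\le C\epsilon_1,\qquad\|\widetilde\Omega-\Omega^*\|_F^2\le C(\epsilon_2+\epsilon_0\epsilon_1).$$

In the rest of this section the rows of $X$ are independent $N(0,\mathrm{Id})$ vectors. Put

$$r_W=\frac{h(s_1,dm)}n,\qquad r_\Omega=\min\Big\{m,\frac{m+h(s_2,m^2)}n\Big\}.$$

**Theorem 4.5.** There is an absolute constant $c>0$ such that every estimator $\widehat W$ satisfies

$$\sup_\Theta\mathbb P\big(\|\widehat W-W^*\|_F^2\ge c\,r_W\big)\ge\frac17. \tag{4.4}$$

If $n\ge h(k,d)+\log m$, then every estimator $\widehat\Omega$ satisfies

$$\sup_\Theta\mathbb P\Big(\|\widehat\Omega-\Omega^*\|_F^2\ge c\,r_\Omega+c\,\frac{s_1k\log^2(1+d/k^2)}{n^2}\Big)\ge\frac17. \tag{4.5}$$

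Let $\mathcal R_W$ be the infimum of those $r$ for which some estimator has $\|\widehat W-W^*\|_F^2\le r$ with probability at least $9/10$ throughout $\Theta$. Define $\mathcal R_\Omega$ in the same way, and define $\mathcal R_{\rm joint}$ using the larger of the two squared errors.

**Corollary 4.6.** Let $n\ge C(h(k,d)+\log m)$.

(i) We have $\mathcal R_W\asymp r_W$ and $\mathcal R_{\rm joint}\asymp r_W+r_\Omega$. Algorithm 1 attains both rates.

(ii) If also $d\ge k^{2+\gamma}$ for some $\gamma>0$ and $\log m\le\sqrt n$, then
$$\mathcal R_\Omega\asymp r_\Omega+\frac{s_1k\log^2(ed)}{n^2},$$
with constants depending only on $\nu,\gamma$. Algorithm 2 attains this rate.

**Remark 4.7.** The gains over (1.2) can be polynomial in $n$ even where (1.2) applies. For example, take $s_1=1$, $d=n$ and $m=s_2=n^{1/3}$. Up to logarithms, the squared error bound for $W^*$ falls from $n^{-2/3}$ to $n^{-1}$. An example for $\Omega^*$ follows Proposition 4.9. When $m>n$, (1.2) does not apply, while our bounds still give optimal rates for the error per response, $m^{-1}\|\cdot\|_F^2$.

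**Remark 4.8.** Under the conditions of Corollary 4.6(ii), not knowing $W^*$ leaves the rate for $\Omega^*$ unchanged if and only if $s_1k\log^2(ed)\lesssim n^2r_\Omega$. Algorithm 1 already attains $\mathcal R_\Omega$ in each of the cases $k\log(ed)\lesssim\sqrt n$, $s_2\lesssim s_1/k$ and $\epsilon_1^2\lesssim\epsilon_2$.

Our last result concerns the remaining gap between the two algorithms. Let $\mathcal U(k,d)$ be the set of vectors in $\mathbb R^d$ with $k$ entries equal to $k^{-1/2}$ and the others zero.

**Proposition 4.9.** Let $k^2\le d$, $\ell^2\le m$, $s_1=k\ell\le n$, $s_2=\ell^2$ and $1\le D\le n$. Put $\theta^2=s_1/(4Dn)$. Let $\mathbb P_0$ be the law of $(X,Y)$ when $W^*=0$ and $\Sigma^*=\mathrm{Id}$. Let $\mathbb P_1$ be its law when

$$W^*=\theta ab^\top,\qquad\Sigma^*=\mathrm{Id}-\theta^2bb^\top,$$

with $a,b$ independent and uniform on $\mathcal U(k,d)$ and $\mathcal U(\ell,m)$. All these alternatives lie in $\Theta$ and have $\|\Omega^*-\mathrm{Id}\|_F\ge\theta^2$. However, every polynomial $f$ of degree at most $2D$ in the data satisfies

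$$|\mathbb E_1f-\mathbb E_0f|\le\frac{s_1}{\sqrt{dm}}\sqrt{\operatorname{Var}_0f}.$$

For example, take $k=n^{3/4}$, $\ell=n^{1/5}$, $m=n^{1/2}$ and $d=n^2$. Up to logarithms, the squared error bounds for $\Omega^*$ are:

| Bound (1.2) | Algorithm 1 | Algorithm 2 (minimax) |
|---|---|---|
| $n^{-1/20}$ | $n^{-1/10}$ | $n^{-3/10}$ |

An estimator that improved polynomially on $n^{-1/10}$ would distinguish $\mathbb P_0$ from $\mathbb P_1$ with $D$ polylogarithmic. Polynomials of degree $2D$ do not separate these two laws. This is evidence of a computational barrier, not a proof against all polynomial time algorithms.

## 5 Proof of the Main Theory

Put $\sigma^2=\tau\nu/n$, $Z^*=Z(W^*)=X^\top E/n$ and $G=E^\top E/n-\Sigma^*$. For any $\Delta$,

$$S(W^*+\Delta)-\Sigma^*=G-\Delta^\top Z^*-Z^{*\top}\Delta+\Delta^\top\widehat\Sigma_X\Delta. \tag{5.1}$$

For an $m\times m$ matrix $M$, let $\|M\|_{(s_2)}$ be the largest Euclidean norm of at most $s_2$ of its off-diagonal entries. Define the norm

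$$\|M\|_\diamond=\Big(\sum_jM_{jj}^2\Big)^{1/2}+\|M\|_{(s_2)}.$$

Since $q\log(em/q)=h(s_1,m)\le h(s_1,dm)$, inequality (1.4) gives

$$\sum_{j=1}^m\pi(\ell_j)\le4h(s_1,dm)\quad\text{for nonnegative integers with }\sum_j\ell_j\le2s_1. \tag{5.2}$$

The next four lemmas are stated under Assumptions 4.1 and 4.2 and (4.1). The first contains all the probability needed for the upper bounds.

**Lemma 5.1.** The following hold on an event $\mathcal E$ of probability at least $1-6e^{-u}$.

(a) There are $\zeta_j\ge0$ with $\max_j\zeta_j^2\le C\epsilon_0$ and $\sum_j\zeta_j^2\le C\epsilon_1$ such that
$$\|(Z^*_j)_I\|_2\le3\sigma\sqrt{\pi(|I|)}+\zeta_j\quad\text{for all }j\text{ and all }|I|\le2K.$$

(b) $\|Z^*_{IJ}\|_2^2\le C(\epsilon_0+h(|J|,m)/n)$ for all $|I|\le2K$ and all $J$.

(c) $\|E\|_F^2\le Cnm$ and $\|G\|_\diamond^2\le C\epsilon_2$.

The two updates contract without any closeness assumption.

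**Lemma 5.2.** Let $\rho_1=1-1/(2\tau^2)$. On $\mathcal E$ there are $r_j\ge0$ with $\max_jr_j^2\le C\epsilon_0$ and $\sum_jr_j^2\le C\epsilon_1$ such that, for all $j$ and $t$,

$$\|W_j^{(t)}-W_j^*\|_2\le\rho_1^t\|W^*_j\|_2+r_j.$$

**Lemma 5.3.** Let $\Omega\in\mathcal K$. Let $S$ be symmetric with $S-\Sigma^*=N_1+N_2$, where $\|N_1\|_\diamond\le\lambda_2\sqrt{s_2}$. Then $\Omega^+=\mathcal P(\Omega-\eta(S-\Omega^{-1}))$ satisfies

$$\|\Omega^+-\Omega^*\|_F\le(1-\nu^{-4})\|\Omega-\Omega^*\|_F+3\lambda_2\sqrt{s_2}+\phi(\|N_2\|_*),$$

where $\phi(x)=\min\{x,\sqrt x\}$.

The next lemma is the source of the product $\epsilon_0\epsilon_1$. It allows $\Delta$ to depend on $N$, so no sample splitting is needed.

**Lemma 5.4.** Let $\Delta,N\in\mathbb R^{d\times m}$ with $\max_j\|\Delta_j\|_2^2\le C\epsilon_0$ and $\|\Delta\|_F^2\le C\epsilon_1$. Suppose that $\|N_{IJ}\|_2^2\le C(\epsilon_0+h(|J|,m)/n)$ for all $J$ whenever $I$ is the support of a column of $\Delta$. Then

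$$\|\Delta^\top N\|_\diamond^2\le C'(\epsilon_2+\epsilon_0\epsilon_1),$$

where $C'$ depends only on $C$.

*Proof of Theorem 4.3.* Work on $\mathcal E$. Lemma 5.2 and the triangle inequality give (4.2). We prove (4.3) in three steps.

**Step 1: separating the optimization error.** Write $W^{(t)}-W^*=\Delta+\Delta'$, where $\Delta_j$ is the projection of $W^{(t)}_j-W^*_j$ onto the centered ball of radius $r_j$. The columns of $\Delta$ and $\Delta'$ have at most $2K$ nonzero entries, and

$$\max_j\|\Delta_j\|_2^2\le C\epsilon_0,\qquad\|\Delta\|_F^2\le C\epsilon_1,\qquad\|\Delta'\|_F\le\rho_1^t\|W^*\|_F.$$

Let $R_t=S(W^{(t)})-S(W^*+\Delta)$. Since $\|E-X\Delta\|_F^2\le Cnm$,

$$\|R_t\|_*\le\frac{2\|E-X\Delta\|_F\|X\Delta'\|_F+\|X\Delta'\|_F^2}n\le C\rho_1^t\big(m+\|W^*\|_F^2\big).$$

**Step 2: bounding the bias.** By (5.1), $S(W^{(t)})-\Sigma^*=N_0+B+R_t$, where

$$N_0=G-\Delta^\top Z^*-Z^{*\top}\Delta,\qquad B=\Delta^\top\widehat\Sigma_X\Delta.$$

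Lemmas 5.1 and 5.4 give $\|N_0\|_\diamond^2\le C(\epsilon_2+\epsilon_0\epsilon_1)\le C(\epsilon_2+\epsilon_3)$. The matrix $B$ is positive semidefinite with $B_{jj}\le\tau\|\Delta_j\|_2^2$. Hence $\max_{i,j}|B_{ij}|\le C\epsilon_0$ and

$$\|B\|_*=\operatorname{tr}B\le C\epsilon_1,\qquad\|B\|_\diamond^2\le C(\epsilon_0\epsilon_1+s_2\epsilon_0^2).$$

If $\epsilon_3=\epsilon_0\epsilon_1+s_2\epsilon_0^2$, take $N_1=N_0+B$ and $N_2=R_t$. Otherwise $\epsilon_3=\phi(\epsilon_1)^2$, and we take $N_1=N_0$ and $N_2=B+R_t$. The function $\phi$ is increasing and subadditive, so in both cases

$$\|N_1\|_\diamond^2\le C(\epsilon_2+\epsilon_3),\qquad\phi(\|N_2\|_*)\le C\sqrt{\epsilon_3}+\|R_t\|_*^{1/2}.$$

These constants do not depend on $A$. For large $A$ we therefore have $\|N_1\|_\diamond\le\lambda_2\sqrt{s_2}$.

**Step 3: the recursion.** Let $x_t=\|\Omega^{(t)}-\Omega^*\|_F$. The tolerance in the $\Omega$ update adds at most $\sqrt{m/n}\le\sqrt{\epsilon_2}$. Lemma 5.3 gives

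$$x_{t+1}\le(1-\nu^{-4})x_t+C\sqrt{\epsilon_2+\epsilon_3}+C\rho_1^{t/2}\big(\sqrt m+\|W^*\|_F\big).$$

We have $x_0\le\nu\sqrt m$ and $\max\{1-\nu^{-4},\sqrt{\rho_1}\}<\rho$. Summing the geometric series proves (4.3).

Finally, $\|W^*\|_F\le\sqrt{\tau/n}\,\|Y-E\|_F\le C(\|Y\|_F+\sqrt m)$ and $\epsilon_1,\epsilon_2\ge1/n$. This gives the iteration count. □

*Proof of Theorem 4.4.* Work on $\mathcal E$. For large $A_1$, the matrix $Z^*$ satisfies (3.1) by Lemma 5.1(b), and (3.2) by Lemma 5.1(a) and (5.2). Thus $W^*$ is feasible in Step 1, and so $Z(\widetilde W)$ is admissible.

Let $\Delta=\widetilde W-W^*$ and

$$N=\widehat\Sigma_X\Delta=Z^*-Z(\widetilde W).$$

Then $N$ satisfies (3.1) and (3.2) with $4A_1$ in place of $A_1$. The matrix $\Delta$ has at most $2s_1$ nonzero entries and at most $2k$ per column. Apply (3.1) with $J=\{j\}$, noting that $h(1,m)/n\le\epsilon_0$, and apply (3.2) to the support of $\Delta$. This gives

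$$\tau^{-1}\|\Delta_j\|_2^2\le\Delta_j^\top N_j\le C\sqrt{\epsilon_0}\|\Delta_j\|_2,\qquad\tau^{-1}\|\Delta\|_F^2\le\langle\Delta,N\rangle\le C\sqrt{\epsilon_1}\|\Delta\|_F.$$

Hence $\max_j\|\Delta_j\|_2^2\le C\epsilon_0$ and $\|\Delta\|_F^2\le C\epsilon_1$.

Lemma 5.4 now applies both to $\Delta^\top Z^*$ and to the bias $\Delta^\top\widehat\Sigma_X\Delta=\Delta^\top N$. By (5.1),

$$\|S(\widetilde W)-\Sigma^*\|_\diamond^2\le C(\epsilon_2+\epsilon_0\epsilon_1).$$

Choose $A_2$ at least as large as this constant, and iterate Lemma 5.3 with $N_2=0$. After $\lceil\nu^4\log n\rceil$ steps the initial error contributes at most $\nu\sqrt m/n$. The other terms sum to at most $C\sqrt{\epsilon_2+\epsilon_0\epsilon_1}$. □

The lower bounds need two more lemmas.

**Lemma 5.5.** Let $1\le r\le p^2/256$ be an integer. There are at least $(p^2/(32er))^{r/2}$ symmetric $2p\times2p$ matrices with zero diagonal such that:

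- each has exactly $2r$ nonzero entries, all equal to $\pm1$;
- each has spectral norm at most $2\sqrt{\lceil4r/p\rceil}$;
- any two are at squared Frobenius distance at least $2r$.

**Lemma 5.6.** Let the design be standard Gaussian, let $a,b$ be unit vectors, and let $0<\theta<1$. Let $\Lambda_{ab}$ be the likelihood ratio of $(W^*,\Sigma^*)=(\theta ab^\top,\mathrm{Id}-\theta^2bb^\top)$ with respect to $\mathbb P_0$. Its Hermite components of odd degree vanish, and those of degree $2i$ satisfy

$$\mathbb E_0\big[\Lambda_{ab}^{(2i)}\Lambda_{a'b'}^{(2i)}\big]=\binom{n+i-1}i\big(\theta^2\langle a,a'\rangle\langle b,b'\rangle\big)^i. \tag{5.3}$$

If $a,a'$ are independent and uniform on $\mathcal U(k,d)$, then $O=k\langle a,a'\rangle$ satisfies

$$\mathbb Ee^{xO}\le\exp\big((e^x-1)k^2/d\big)\quad\text{for }x\ge0.$$

If also $k^2\le d$, then $\mathbb EO^i\le i!\,k^2/d$ for $i\ge1$.

*Proof of Theorem 4.5.* In Steps 1 to 3 we construct separated hypotheses and apply Lemma B.2 to the test that selects the hypothesis nearest to the estimate.

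**Step 1: the coefficients.** Take $\Omega^*=\mathrm{Id}$. We form $r$ disjoint cells of positions in the $d\times m$ array, all of the same size $v$.

- If $s_1\ge m$, place $\ell=\lfloor s_1/m\rfloor$ cells of size $\lfloor d/\ell\rfloor$ in each column.
- If $s_1<m$, take $s_1$ cells, each made of $\lfloor m/s_1\rfloor$ whole columns.

In both cases $s_1/2\le r\le s_1$, each column meets at most $k$ cells, and $Q=2v\ge\max\{2,dm/s_1\}$.

Put one entry $\pm\delta$ in each cell, where $\delta^2=\log Q/(16n)$. Lemma B.3 gives at least $Q^{r/4}$ such matrices with pairwise squared distances at least $r\delta^2/8$. Their Kullback–Leibler divergences are $\frac n2\|W-W'\|_F^2\le2nr\delta^2=\frac r8\log Q$. Since $r\log Q\ge c\,h(s_1,dm)$, Lemma B.2 proves (4.4).

**Step 2: the diagonal of $\Omega^*$.** Take $W^*=0$. On matrices with spectrum in $[1/2,2]$, the Hessian of $-\log\det$ is bounded by $4$. The divergence between two such models is therefore at most $n\|\Omega-\Omega'\|_F^2$.

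Use diagonal matrices with entries $1\pm\delta$, where $\delta^2=\log2/(32n)$. Lemma B.3 with $Q=2$ and $r=m$, followed by Lemma B.2, gives the lower bound $cm/n$.

**Step 3: the edges.** We prove the lower bound $c\min\{m,h(s_2,m^2)/n\}$. If $m$ or $s_2$ is bounded by an absolute constant, then $h(s_2,m^2)\le Cm$ and Step 2 suffices. Otherwise put

$$p=\lfloor m/2\rfloor,\qquad r=\min\{\lfloor s_2/2\rfloor,\lfloor p^2/256\rfloor\}\asymp s_2.$$

Lemma 5.5 gives matrices $H_1,\dots,H_N$, padded with zeros to size $m$, with $\log N\ge c\,h(s_2,m^2)$. Take $W^*=0$ and $\Omega_i=\mathrm{Id}+\delta H_i$, where

$$\delta^2=\frac1{16}\min\Big\{\frac1{\lceil4r/p\rceil},\frac{\log N}{nr}\Big\}.$$

The spectra lie in $[1/2,3/2]$, and the divergences are at most $8nr\delta^2\le\frac12\log N$. The squared separation is at least $2r\delta^2\ge c\min\{s_2,m,h(s_2,m^2)/n\}$. Since $\log(em)\le n$, we have $h(s_2,m^2)/n\le2s_2$, and the claim follows.

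**Step 4: the second order term.** Put

$$v=\lfloor s_1/k\rfloor\le m,\qquad\theta^2=\frac k{2n}\log\Big(1+\frac d{5k^2}\Big)\le\frac12.$$

Draw independent fair bits $\omega_1,\dots,\omega_v$ and independent uniform vectors $a_1,\dots,a_v\in\mathcal U(k,d)$. Let $\Sigma^*$ be diagonal. For $j\le v$ set

$$W_j^*=\omega_j\theta a_j,\qquad\Sigma^*_{jj}=1-\omega_j\theta^2,$$

and for $j>v$ set $W^*_j=0$ and $\Sigma^*_{jj}=1$. Every resulting parameter lies in $\Theta$.

Let $\chi^2$ be the chi-square divergence of the law of $(X,Y_j)$ given $\omega_j=1$ from its law given $\omega_j=0$. Summing (5.3) over $i$, with a single response, gives

$$1+\chi^2=\mathbb E(1-\theta^2O/k)^{-n}\le\mathbb Ee^{2n\theta^2O/k}\le e^{1/5}.$$

The total variation distance between the two laws is thus at most $1/4$.

Given $X$, the pairs $(\omega_j,Y_j)$ are independent, so the other responses carry no information about $\omega_j$. Any guess of $\omega_j$ is therefore wrong with probability at least $3/8$. The number of wrong guesses is at most $v$ and has mean at least $3v/8$. It is thus at least $v/8$ with probability at least $1/4$.

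The two possible values of $\Omega^*_{jj}$ differ by at least $\theta^2$. Guess $\omega_j$ by rounding $\widehat\Omega_{jj}$ to the nearer value. With probability at least $1/4$,

$$\|\widehat\Omega-\Omega^*\|_F^2\ge\frac{v\theta^4}{32}\ge c\,\frac{s_1k\log^2(1+d/k^2)}{n^2}.$$

Taking the largest of the bounds in Steps 2 to 4 proves (4.5). □

*Proof of Corollary 4.6.* Take $\tau=2$ and $u=5$. Then (4.1) holds, and Assumption 4.2 and $\mathcal E$ hold together with probability at least $9/10$. Any two elements of $\mathcal K$ are at squared distance at most $\nu^2m$. Since $\epsilon_3\le\epsilon_1$, part (i) follows from Theorems 4.3 and 4.5.

For (ii), the condition $d\ge k^{2+\gamma}$ gives $\log(1+d/k^2)\ge c_\gamma\log(ed)$, so (4.5) is the required lower bound. By Theorem 4.4, it remains to show that

$$\epsilon_0\epsilon_1\lesssim \frac mn+\frac{s_1k\log^2(ed)}{n^2}.$$

If $\log m>k\log(ed)$, then $\epsilon_0\epsilon_1\le m\epsilon_0^2\lesssim m\log^2m/n^2\le m/n$. If $m>s_1d$, then $h(s_1,dm)\le2h(s_1,m)\le2m$, so $\epsilon_0\epsilon_1\le\epsilon_1\lesssim m/n$. In the remaining case, $\epsilon_0\lesssim k\log(ed)/n$ and $\epsilon_1\lesssim s_1\log(ed)/n$. □

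*Proof of Proposition 4.9.* We have $\Omega^*=\mathrm{Id}+\frac{\theta^2}{1-\theta^2}bb^\top$ and $\theta^2\le1/4$, which gives the claims about the parameters.

Let $\Lambda^{\le2D}$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto polynomials of degree at most $2D$. For $i\le n$ we have $\binom{n+i-1}i\le(2n)^i/i!$. Lemma 5.6 gives

$$\mathbb E_0(\Lambda^{\le2D}-1)^2\le\sum_{i=1}^D\frac{(2n\theta^2)^i}{i!\,(k\ell)^i}\cdot\frac{i!\,k^2}d\cdot\frac{i!\,\ell^2}m\le\frac{s_1^2}{dm}\sum_{i=1}^D2^{-i}\le\frac{s_1^2}{dm}.$$

Now apply the Cauchy–Schwarz inequality to $\mathbb E_1f-\mathbb E_0f=\mathbb E_0[(\Lambda^{\le2D}-1)(f-\mathbb E_0f)]$. □

## 6 Conclusions

A thresholded gradient method estimates the coefficient and precision matrices at the minimax joint rate, without initialization or resampling, from $O(k\log(ed/k)+\log m)$ observations. For the precision matrix alone, the cost of unknown coefficients is $s_1k\log^2(ed)/n^2$ when $d\ge k^{2+\gamma}$ and $\log m\le\sqrt n$. Outside this range our upper and lower bounds for that cost may differ. The tuning uses bounds on the sparsities and eigenvalues, and we have not optimized the dependence of the constants on $\nu$ and $\tau$.

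## A Proof of Technical Lemmas in Section 5

### A.1 Proof of Lemma 5.1

For $|I|\le2K$, the block $Z^*_{IJ}$ has the law of $n^{-1/2}((\widehat\Sigma_X)_{II})^{1/2}\,\Gamma\,(\Sigma^*_{JJ})^{1/2}$, where $\Gamma$ has independent standard normal entries. By Lemma B.1,

$$\mathbb P\big(\|Z^*_{IJ}\|_2>\sigma(\sqrt{|I|}+\sqrt{|J|}+x)\big)\le e^{-x^2/2}. \tag{A.1}$$

Also, an $L$-Lipschitz function of $E$ is an $L\sqrt\nu$-Lipschitz function of a standard Gaussian matrix. We establish six bounds, each of which fails with probability at most $e^{-u}$.

(a) Define $\zeta_j=\max_{|I|\le2K}\{\|(Z^*_j)_I\|_2-3\sigma\sqrt{\pi(|I|)}\}$. The empty set is included, so $\zeta_j\ge0$. By (A.1) and $\ell\le\pi(\ell)$, for $x\ge0$,

$$\mathbb P(\zeta_j>\sigma x)\le\sum_{\ell=1}^d\binom d\ell e^{-2\pi(\ell)-x^2/2}\le\frac qm e^{-x^2/2}.$$

A union bound gives $\max_j\zeta_j^2\le2\sigma^2(\log m+u)\le C\epsilon_0$.

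Integrating the tail gives $\mathbb E\|\zeta\|_2^2\le2\sigma^2q$. Each $\zeta_j$ is $\sqrt{\tau/n}$-Lipschitz in $E_j$, so $\|\zeta\|_2$ is $\sqrt{\tau/n}$-Lipschitz in $E$. Concentration gives $\|\zeta\|_2\le\sigma(\sqrt{2q}+\sqrt{2u})\le C\sqrt{\epsilon_1}$.

(b) Use (A.1) with $x^2=4h(|I|,d)+4h(|J|,m)+2u$. The failure probabilities sum to at most $e^{-u}(\sum_{\ell\ge1}e^{-\ell})^2\le e^{-u}$. The claim follows because $h(2K,d)\le(2K/k)h(k,d)$.

(c) A union bound and (4.1) give $\max_j\|E_j\|_2\le3\sqrt{\nu n}$, and hence $\|E\|_F^2\le Cnm$.

Put $\xi_j=\|E_j\|_2-(n\Sigma^*_{jj})^{1/2}$. Then $\mathbb E\xi_j^2\le\operatorname{Var}(\|E_j\|_2^2)/(n\Sigma^*_{jj})\le2\nu$, and $\|\xi\|_2$ is 1-Lipschitz in $E$. Concentration gives $\|\xi\|_2^2\le C(m+u)$. Since $|G_{jj}|\le4\sqrt{\nu/n}\,|\xi_j|$, we obtain $\sum_jG_{jj}^2\le C(m+u)/n$.

For the off-diagonal part we decouple. Let $E'$ be an independent copy of $E$. Then $U=(E+E')/\sqrt2$ and $V=(E-E')/\sqrt2$ are independent copies of $E$, and $E^\top E-E'^\top E'=U^\top V+V^\top U$. With $F=\|U^\top V\|_{(s_2)}$, Jensen's inequality gives

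$$\big\|\,\|G\|_{(s_2)}\big\|_{L_u}\le\frac2n\|F\|_{L_u}. \tag{A.2}$$

Condition on $U$. Let $\alpha=\max_j\|U_j\|_2$, and let $\beta$ be the largest spectral norm of a submatrix formed by at most $s_2$ columns of $U$. The entries $g_{ij}$ of $U^\top V$ are centered Gaussian with variance at most $\nu\alpha^2$. By convexity of the exponential,

$$\exp\Big(\frac{\mathbb E[F^2\mid U]}{4\nu\alpha^2s_2}\Big)\le\frac1{s_2}\sum_{i,j}\mathbb E\big[e^{g_{ij}^2/(4\nu\alpha^2)}\mid U\big]\le\frac{\sqrt2\,m^2}{s_2}.$$

So $\mathbb E[F\mid U]\le C\alpha\sqrt{h_2}$, where $h_2=h(s_2,m^2)$. A set of $s_2$ positions meets at most $s_2$ rows, so $F$ is $\beta$-Lipschitz in $V$. Concentration yields

$$\|F\|_{L_u}\le C\big(\sqrt{h_2}\,\|\alpha\|_{L_u}+\sqrt u\,\|\beta\|_{L_u}\big).$$

Lemma B.1, union bounds and $\log m+u\le n$ give $\|\alpha\|_{L_u}\le C\sqrt n$ and $\|\beta\|_{L_u}\le C(\sqrt n+\sqrt{h(s_2,m)})$. Since $h(s_2,m)\le h_2$ and $u\le n$, we get $\|F\|_{L_u}\le C\sqrt{n(h_2+u)}$. By (A.2) and Markov's inequality, $\|G\|_{(s_2)}^2\le C(h_2+u)/n$ except with probability $e^{-u}$. □

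### A.2 Proof of Lemma 5.2

Fix $j$. Write $w=W_j^{(t)}$ and $w^*=W_j^*$, and let $J^*$ be the support of $w^*$, of size $k_j\le k$. Put $\beta=1/(4\tau^2)$, so that $\lambda_1=3\sigma/\beta$ and $k/(K-k)\le\beta^2$.

The vector to be thresholded is $z=w^*+\xi$, where

$$\xi=(\mathrm{Id}-\widehat\Sigma_X/\tau)(w-w^*)+Z_j^*/\tau.$$

Let $J$ be the selected set and $I=J\cup J^*$. Then $z_J-w^*=\xi_I-z_{J^*\setminus J}$.

We first bound the discarded part. If $|I|\le K$, comparing $J$ with $I$ in the definition of HT gives

$$\|z_{J^*\setminus J}\|_2^2\le\lambda_1^2\big(\pi(|I|)-\pi(|J|)\big)\le\lambda_1^2\pi(k_j).$$

If $|I|>K$, then $|J\setminus J^*|>K-k$. Since $J$ holds the largest entries and $z=\xi$ outside $J^*$, we get $\|z_{J^*\setminus J}\|_2\le\beta\|\xi_I\|_2$. In either case,

$$\|z_J-w^*\|_2\le(1+\beta)\|\xi_I\|_2+\lambda_1\sqrt{\pi(k_j)}. \tag{A.3}$$

Next, comparing $J$ with $J^*$ gives $\lambda_1^2\pi(|J|)\le\lambda_1^2\pi(k_j)+\|\xi_I\|_2^2$. By subadditivity,

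$$\sqrt{\pi(|I|)}\le\sqrt{2\pi(k_j)}+\|\xi_I\|_2/\lambda_1.$$

The union of $I$ and the support of $w$ has at most $3K$ elements. The corresponding principal submatrix of $\mathrm{Id}-\widehat\Sigma_X/\tau$ has norm at most $1-4\beta$. Lemma 5.1(a) therefore gives

$$\|\xi_I\|_2\le(1-4\beta)\|w-w^*\|_2+3\sigma\sqrt{2\pi(k_j)}+\beta\|\xi_I\|_2+\zeta_j.$$

Solve for $\|\xi_I\|_2$ and substitute into (A.3). Since $(1+\beta)(1-4\beta)/(1-\beta)\le1-2\beta=\rho_1$,

$$\|W_j^{(t+1)}-w^*\|_2\le\rho_1\|W_j^{(t)}-w^*\|_2+C\big(\sqrt{\pi(k_j)/n}+\zeta_j\big).$$

Iterating from $W^{(0)}=0$ proves the lemma with $r_j=C(\sqrt{\pi(k_j)/n}+\zeta_j)$. The bounds on $r_j$ follow from $\pi(k)\le n\epsilon_0$, (5.2) and Lemma 5.1(a). □

### A.3 Proof of Lemma 5.3

Let $M=\Omega-\eta(S-\Omega^{-1})$ and $H=\Omega^+-\Omega^*$. Then $M-\Omega^*=L-\eta(N_1+N_2)$, where

$$L=(\Omega-\Omega^*)-\eta\,\Omega^{-1}(\Omega-\Omega^*)\Sigma^*.$$

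The symmetric matrix $\mathrm{Id}-\eta\,\Sigma^*\otimes\Omega^{-1}$ has eigenvalues in $[0,1-\nu^{-4}]$. Hence $\|L\|_F\le(1-\nu^{-4})\|\Omega-\Omega^*\|_F$.

The optimality condition for $\mathcal P(M)$, tested at $\Omega^*\in\mathcal K$, gives

$$\|H\|_F^2\le\langle M-\Omega^*,H\rangle+\eta\lambda_2\big(\|\Omega^*\|_{1,\rm off}-\|\Omega^+\|_{1,\rm off}\big).$$

By the sparsity of $\Omega^*$, the last bracket is at most $2\sqrt{s_2}\|H\|_F-\|H\|_{1,\rm off}$.

Apart from the $s_2$ largest, all off-diagonal entries of $N_1$ have magnitude at most $\lambda_2$. Therefore

$$|\langle N_1,H\rangle|\le\lambda_2\sqrt{s_2}\|H\|_F+\lambda_2\|H\|_{1,\rm off}.$$

Also $|\langle N_2,H\rangle|\le\|N_2\|_*\|H\|_2$ and $\|H\|_2\le\min\{\|H\|_F,\nu\}$. The terms in $\|H\|_{1,\rm off}$ cancel, leaving

$$\|H\|_F^2\le\alpha\|H\|_F+\eta\|N_2\|_*\min\{\|H\|_F,\nu\},\qquad\alpha=\|L\|_F+3\eta\lambda_2\sqrt{s_2}.$$

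The two choices in the minimum give $\|H\|_F\le\alpha+\eta\|N_2\|_*$ and $\|H\|_F\le\alpha+\sqrt{\eta\nu\|N_2\|_*}$. Since $\eta\le\eta\nu\le1$, the lemma follows. □

### A.4 Proof of Lemma 5.4

Consider a set of positions in $\Delta^\top N$, and let $J_j$ be the columns it uses in row $j$. Let $I_j$ be the support of $\Delta_j$. The sum of the squared entries at these positions is at most

$$\sum_j\|\Delta_j\|_2^2\|N_{I_jJ_j}\|_2^2\le C\epsilon_0\|\Delta\|_F^2+\frac Cn\sum_j\|\Delta_j\|_2^2\,h(|J_j|,m).$$

The first term is $O(\epsilon_0\epsilon_1)$. For the diagonal, $|J_j|=1$ and $h(1,m)/n\le\epsilon_0$, so the second term is also $O(\epsilon_0\epsilon_1)$. If instead $\sum_j|J_j|\le s_2$, then (1.4) shows that the second term is $O(\epsilon_0h(s_2,m^2)/n)=O(\epsilon_2)$. □

### A.5 Proof of Lemma 5.5

Consider bipartite graphs with $p$ vertices on each side, $r$ edges, and maximum degree at most $D=\lceil4r/p\rceil$. Build such a graph one edge at a time. At every stage, at most $r/D\le p/4$ vertices on each side have degree $D$. So at least $9p^2/16-r\ge p^2/2$ edges are available. The number of graphs is therefore at least $(p^2/2)^r/r!\ge(p^2/(2r))^r$.

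At most $2^r(2ep^2/r)^{r/2}$ of these graphs share $r/2$ or more edges with a given one. Greedy selection leaves at least $(p^2/(32er))^{r/2}$ graphs, any two of which differ in at least $r$ edges. Sign the adjacency matrix of each graph using Lemma B.4. The separation holds for any signs, because it comes from the supports. □

### A.6 Proof of Lemma 5.6

For one observation $(x,y)$, the alternative differs from $\mathbb P_0$ only in that the standard normal variables $a^\top x$ and $b^\top y$ have correlation $\theta$. By Mehler's formula, the likelihood ratio is

$$\sum_{i\ge0}\theta^iH_i(a^\top x)H_i(b^\top y),$$

where the $H_i$ are the orthonormal Hermite polynomials. They satisfy $\mathbb EH_i(a^\top x)H_{i'}(a'^\top x)=\mathbf 1\{i=i'\}\langle a,a'\rangle^i$. Multiply over the $n$ observations. There are $\binom{n+i-1}i$ ways to write $i$ as an ordered sum of $n$ nonnegative integers, which gives (5.3).

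The variable $O$ is the overlap of two random $k$-subsets of $\{1,\dots,d\}$. Its falling factorial moments vanish for $j>k$, and for $j\le k$ they are $\mathbb E(O)_j=(k)_j^2/(d)_j\le(k^2/d)^j$.

The exponential bound follows from $e^{xO}=\sum_j(O)_j(e^x-1)^j/j!$. For the moment bound, expand $O^i$ in $(O)_1,\dots,(O)_i$. The coefficients are nonnegative and sum to the number of partitions of an $i$-element set, which is at most $i!$. □

## B Additional Auxiliary Lemmas

**Lemma B.1** (Vershynin, 2010, Proposition 5.34 and Corollary 5.35). If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F>\mathbb EF+Lx)\le e^{-x^2/2}$. For an $a\times b$ standard Gaussian matrix, the largest singular value exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. If $a\ge b$, the smallest falls below $\sqrt a-\sqrt b-x$ with probability at most $e^{-x^2/2}$.

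**Lemma B.2** (Birgé's form of Fano's lemma; Massart, 2007, Corollary 2.18). Suppose $N\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\frac12\log N$. Then every test among them errs with probability at least $1/(2e+1)>1/7$ under one of them.

**Lemma B.3** (Gilbert–Varshamov). For $Q\ge2$ and $r\ge1$, there are at least $Q^{r/4}$ words in $\{1,\dots,Q\}^r$ with pairwise Hamming distances at least $r/8$.

This follows by greedy selection, since a ball of radius $r/8$ contains at most $(8eQ)^{r/8}\le Q^{3r/4}$ words.

**Lemma B.4** (Marcus, Spielman and Srivastava, 2015). The edges of a bipartite graph with maximum degree at most $D$ can be signed so that the signed adjacency matrix has spectral norm at most $2\sqrt D$.

## References

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

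Bellec, P., Lecué, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

Cai, T. T., Li, H., Liu, W. and Xie, J. (2013). Covariate-adjusted precision matrix estimation with an application in genetical genomics. *Biometrika* 100.

Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.* 35.

Chen, J. and Gu, Q. (2016). High dimensional multivariate regression and precision matrix estimation via nonconvex optimization. arXiv:1606.00832.

Chen, J., Xu, P., Wang, L., Ma, J. and Gu, Q. (2018). Covariate adjusted precision matrix estimation via nonconvex optimization. *ICML*, PMLR 80.

Chen, M., Ren, Z., Zhao, H. and Zhou, H. (2016). Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. *J. Amer. Statist. Assoc.* 111.

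Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. *Ann. Statist.* 45.

Guillot, D., Rajaratnam, B., Rolfs, B., Maleki, A. and Wong, I. (2012). Iterative thresholding algorithm for sparse inverse covariance estimation. arXiv:1211.2532.

Ingster, Y., Tsybakov, A. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

Laha, N. and Mukherjee, R. (2023). On support recovery with sparse CCA: information theoretic and computational limits. *IEEE Trans. Inform. Theory* 69.

Lee, W. and Liu, Y. (2012). Simultaneous multiple response regression and inverse covariance matrix estimation via penalized Gaussian maximum likelihood. *J. Multivariate Anal.* 111.

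Loh, P.-L. and Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45.

Lv, X., Cui, W. and Liu, Y. (2021). A sharp algorithmic analysis of covariate adjusted precision matrix estimation with general structural priors. arXiv:2105.04157.

Marcus, A., Spielman, D. and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Rothman, A., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. *J. Comput. Graph. Statist.* 19.

Tan, K., Romon, G. and Bellec, P. (2022). Noise covariance estimation in multi-task high-dimensional linear models. arXiv:2206.07256.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

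Zhang, Y., Li, Z., Liu, S. and Yin, J. (2023). A minimax optimal approach to high-dimensional double sparse linear regression. arXiv:2305.04182.

Zhao, H. and Feng, H. (2026). Convex reparameterization and self-concordant algorithms for multivariate regression with covariance estimation. arXiv:2608.18441.
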